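# When Do Recorded Covariates Identify Causal Effects Under Unobserved Confounding?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the covariates recorded in an observational study determine the bias caused by those that were not. Each of many confounders is recorded independently with a known probability $\rho$. Their joint distribution, the propensity score and the bounded outcomes are arbitrary. We define a hidden-selection index $h(\rho)$, which measures the distance from the true treatment odds to averages of bounded functions of random covariate subsets. We prove that the limiting minimax error for an average or conditional average treatment effect lies between $h(\rho)/2$ and the left limit $h(\rho-)$, and that neither constant can be improved. Hence, apart from one critical value of $\rho$, the effect is stably identified if and only if $h(\rho)=0$. The upper bound is attained by an estimator that does not know the model. From a single recorded set, it reproduces the output of a boosting algorithm that would need access to every confounder. The same criterion determines when optimal treatment decisions can be learned.

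## 1 Introduction

Sensitivity analysis replaces unconfoundedness with a bound on how badly it fails. Kallus, Mao and Zhou [1] turned one such bound, an odds ratio $\Gamma$, into intervals for the conditional average treatment effect (CATE) and into treatment rules. These are only as credible as $\Gamma$. To calibrate it, they follow common practice and measure how far the treatment odds move when a recorded covariate is dropped. This presumes that recorded confounders are informative about unrecorded ones. The standard formalization, due to Altonji, Elder and Taber [2], treats the recorded covariates as a random sample of all confounders.

Calibration can fail even then. Let the confounders be $N$ independent fair signs. Let the treatment probability and both potential-outcome means equal one strictly increasing Lipschitz function of $N^{-1/2}\sum_jX_j$, with values in $[1/4,3/4]$. The true effect is zero. Adjusting for a random half of the confounders leaves a bias bounded away from zero, yet every leave-one-out odds ratio is $1+O(N^{-1/2})$.

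We therefore ask what *any* method can learn from a random sample of the confounders. Our contributions are as follows.

- We give an estimator that removes all confounding except a *hidden* part of selection. Its guarantee holds for every covariate distribution and propensity score, with no assumption of linearity, smoothness, weak dependence or overlap (Theorem 1).
- We prove a converse for every joint law of covariates and treatment. No method can remove the hidden part, even if it is told that law (Theorem 2).
- We deduce a necessary and sufficient condition for stable identification, and the minimax error and decision regret up to constants when the condition fails (Theorem 3 and Corollary 1).
- We evaluate the condition in examples. It holds at every recording rate for a class of nonlinear selection models with interactions, under arbitrary dependence. It reduces to noise stability and small influences for independent covariates. In general, its threshold can be any recording rate (Proposition 3).

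These are identification results. The constants in our construction are too large for practical use.

## 2 Related work

**Sensitivity analysis and partial identification.** The bounds of [1] use the marginal sensitivity model of Tan [3]. Later work showed that they can be tightened and gave sharp bounds and efficient estimators [4, 5, 6]. That work takes $\Gamma$ as given. Calibration methods [7, 8, 9] express unmeasured confounding relative to measured confounding and leave the ratio to the analyst.

**Randomly recorded covariates.** Random recording motivates the equal-selection conditions of [2, 10]. Altonji, Conley, Elder and Taber [11] combine it with linear indices and a factor model to obtain interval estimates. Diegert, Masten and Poirier [12] show that, with correlated covariates, the selection ratio of [10] can converge to any real number. Closest to our question, Loh and Vansteelandt [13] suggest that a known recording mechanism should allow extrapolation to the fully adjusted effect. They propose a heuristic modeled on simulation-extrapolation [14]. Theorem 3 says when such recovery is possible. We know of no earlier necessary and sufficient condition.

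**Tools.** Our ideal estimator combines the GLM-tron iteration [15] with random-subspace regression [16]. Its analysis uses the principle that residuals orthogonal to the possible weights can replace weighting [17]. Our concentration argument adapts the influence method of [18, 19], with a hypercontractive inequality of the type in [20]. The converse is a two-point duality argument as in [21]. The main new step is to run the ideal estimator using only one sample of the covariates.

## 3 Problem Set-up

A *population* is a law of covariates $X=(X_1,\dots,X_N)$ in standard Borel spaces, a treatment $T\in\{0,1\}$, and potential outcomes $Y(0),Y(1)\in[0,1]$. We assume that $Y=Y(T)$ and
$$(Y(0),Y(1))\perp\!\!\!\perp T\mid X .$$
Write $T_t=\mathbb I(T=t)$, $e_t(X)=\mathbb P(T=t\mid X)$ and $\mu_t(X)=\mathbb E[Y(t)\mid X]$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

A study may also contain covariates $W$ that are recorded deliberately. All statements can then be read conditionally on $W=w$, so that $\tau$ is the CATE $\tau(w)$. We suppress $w$.

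Let $\mathrm{Bern}(z)$ be the law of a subset of $[N]$ that contains each index independently with probability $z$.

**Definition 1 (Random recording).** The recorded set is $O=S\setminus J_0$, where $S\sim\mathrm{Bern}(\rho)$, the rate $\rho\in(0,1)$ is known, and $J_0$ is a fixed set of *withheld* covariates. The set $O$ is drawn once and is the same for all units. The analyst receives $O$ and a law $\hat P$ within total variation distance $\delta$ of the law of $(X_O,T,Y)$. The law $\hat P$ may be chosen adversarially after $O$. A *rule* is a function of $(O,\hat P)$.

The tolerance $\delta$ excludes methods that depend on infinitely precise knowledge of the recorded law. The set $J_0$ allows a few confounders to be unmeasurable.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ of the population, and $\Pi_S\varphi=\mathbb E[\varphi\mid X_S]$.

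## 4 An Estimator That Adjusts for Unrecorded Confounders

### 4.1 Population estimands

**Definition 2 (Visible functions and hidden selection).** Let $\mathcal V(z,L,J)$ be the set of functions
$$v(x)=\mathbb E_{S\sim\mathrm{Bern}(z)}\,g_S(x_{S\setminus J}),\qquad |g_S|\le L,$$
where the $g_S$ are measurable and otherwise arbitrary. We call these functions *visible*. The *hidden-selection index* is
$$h(z,L,J)=\sum_{t=0}^1h_t(z,L,J),\qquad h_t(z,L,J)=\inf_{v\in\mathcal V(z,L,J)}\mathbb E\,|e_{1-t}-v\,e_t| .$$

Thus $h_t$ is the $L^1$ distance, in arm $t$, from the odds $e_{1-t}/e_t$ to the visible functions. The index lies in $[0,1]$ and depends only on the law of $(X,T)$. It is nonincreasing in $z$ and $L$ and nondecreasing in $J$.

A visible function can depend heavily on unrecorded covariates. Each $g_S$ uses a fraction of the covariates, but the average runs over all subsets, and almost none of these lie inside $O$.

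### 4.2 The ideal estimator

Suppose for now that we could regress on any subset of $[N]\setminus J$. Fix $z<\rho$ and a small $s>0$. Draw $S\sim\mathrm{Bern}(z)$ and, independently, $R\sim\mathrm{Bern}(u)$ with $u$ uniform on $[s/2,s]$. Let
$$M_J=\mathbb E_{S,R}\,\Pi_{(S\cup R)\setminus J}.$$
The set $R$ is needed only for the concentration argument. Write $[f]=\min\{\max\{f,0\},1\}$. For arm $t$, start from $f_0=0$ and define
$$r_l=T_t(Y-[f_l]),\qquad f_{l+1}=f_l+M_Jr_l,\qquad \bar\mu=\frac1k\sum_{l<k}[f_l]. \tag{1}$$
The ideal estimate of $\mathbb EY(t)$ is $\theta_t(J)=\mathbb E[T_tY+(1-T_t)\bar\mu]$.

**Proposition 1.** *For every population, every $s$, and every $L\ge1$,*
$$|\theta_t(J)-\mathbb EY(t)|\le h_t(z,L,J)+L/\sqrt k . \tag{2}$$
*Moreover, with $\gamma_t(z,L,J)=\inf_{v\in\mathcal V(z,L,J)}\mathbb E[e_t|\mu_t-v|]$,*
$$|\theta_t(J)-\mathbb EY(t)|^2\le\mathbb E[1/e_t]\,\big(\gamma_t(z,L,J)+L^2/k\big). \tag{3}$$

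### 4.3 Computing the estimator from one recorded set

The iteration (1) uses many independent subsets of rate $z$. Together they cover nearly all confounders. Its output can nevertheless be recovered from the recorded law, in three steps.

1. **Expand.** Approximate $[\,\cdot\,]$ by a polynomial. Then $\theta_t(J)$ becomes a finite combination of nested regressions on independent subsets.
2. **Reuse one subset.** Replace the independent subsets by small perturbations of a single subset, and extrapolate in the size of the perturbation. The perturbed subsets fit inside one set of rate $\rho'=(z+\rho)/2$. This gives a statistic $G(B)$, computable from the law of $(X_B,T,Y)$, that is nearly unbiased when $B\sim\mathrm{Bern}(\rho')$.
3. **Trim.** Discard the recorded covariates whose leave-one-out influence on $G$ is large. This turns unbiasedness into accuracy for the realized $O$.

For the last step, let $B'$ keep each element of $B$ independently with probability $\rho'/\rho$. Write $\partial_jG(B)=G(B\cup\{j\})-G(B\setminus\{j\})$, and set
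$$\bar G(B)=\mathbb E\,G(B'),\qquad I_j(B)=\mathbb E\,|\partial_jG(B')| .$$
For thresholds $\alpha_1>\dots>\alpha_n$, the estimator is
$$\hat\theta_t=\frac1n\sum_{i=1}^n\bar G(O\setminus\hat J_i),\qquad\hat J_i=\{j\in O:I_j(O)>\alpha_i\}, \tag{4}$$
with all quantities evaluated under $\hat P$. Appendix B specifies $G$ and the thresholds.

**Proposition 2.** *Fix $0<z<\rho<1$, $k\ge1$ and $\eta>0$. There are $s,\delta>0$, an integer $m$, and a rule of the form (4), depending only on $(z,\rho,k,\eta)$, with the following property. For every $N$, population and $J_0$, there is a set $J\supseteq J_0$ with $|J\setminus J_0|\le m$ such that*
$$\mathbb E_O|\hat\theta_t-\bar\theta_t|\le\eta,$$
*where $\bar\theta_t$ is a nonrandom average of values $\theta_t(J')$ with $J_0\subseteq J'\subseteq J$.*

### 4.4 Optimality guarantees

Let $\hat\tau=[\hat\theta_1]-[\hat\theta_0]$.

**Theorem 1 (Visible confounding can be removed).** *Fix $0<z<\rho<1$, $L\ge1$ and $\eta\in(0,1)$. There are $\delta>0$, an integer $m$, and a rule $\hat\tau$, depending only on $(z,\rho,L,\eta)$, with the following property. For every $N$, population and $J_0$, there is a set $J\supseteq J_0$ with $|J\setminus J_0|\le m$ such that*
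$$\mathbb P_O\big(|\hat\tau-\tau|>h(z,L,J)+\eta\big)\le\eta .$$

**Theorem 2 (Hidden confounding cannot).** *Fix any law of $(X,T)$, any $J_0$, $L\ge1$ and $\delta>0$. There are two populations with this law of $(X,T)$ whose effects satisfy*
$$\tau^+=-\tau^-\ge h(\rho,L,J_0)/2 .$$
*With probability at least $1-1/(\delta L)$ over $O$, a single law $\hat P$ is within $\delta$ of both recorded laws.*

To combine these, let $\mathcal Q_N$ be any family of laws of $(X,T)$ with $N$ covariates. Define
$$h(z)=\lim_{L\to\infty}\ \sup_m\ \limsup_{N\to\infty}\ \sup_{\mathcal Q_N,\ |J|\le m}h(z,L,J),$$
$$\mathcal R(\rho)=\lim_{\delta\downarrow0}\ \sup_m\ \limsup_{N\to\infty}\ \inf_{\hat\tau}\ \sup\ \mathbb E_O|\hat\tau-\tau| .$$
The last supremum ranges over populations whose law of $(X,T)$ is in $\mathcal Q_N$, over $|J_0|\le m$, and over admissible $\hat P$. We call the effect *stably identified* at rate $\rho$ if $\mathcal R(\rho)=0$. Let $\rho_c=\inf\{z\in(0,1):h(z)=0\}$, with $\inf\emptyset=1$.

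**Theorem 3 (Characterization).** *For every sequence of families and every $\rho\in(0,1)$,*
$$\tfrac12\,h(\rho)\ \le\ \mathcal R(\rho)\ \le\ h(\rho-).$$
*In particular, the effect is stably identified at every $\rho>\rho_c$ and at no $\rho<\rho_c$. Neither of the constants $\frac12$ and $1$ can be improved.*

Since $h$ is monotone, $h(\rho-)=h(\rho)$ at all but countably many rates. The infimum defining $\mathcal R$ allows rules tailored to $\mathcal Q_N$. At those rates, therefore, knowing the entire selection mechanism reduces the limiting error of our estimator by at most a factor of two.

### 4.5 Personalized decisions and minimax regret guarantees

Let outcomes be losses, and treat individuals with $W=w$ when $\hat\tau(w)<0$. The regret of a decision at $w$ is $|\tau(w)|$ if it selects the worse treatment and zero otherwise. The comparison here is with the truly optimal treatment, whereas [1] compares with a default policy.

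**Corollary 1.** *The limiting minimax regret, defined as $\mathcal R(\rho)$ with regret in place of absolute error, lies between $h(\rho)/4$ and $h(\rho-)$. Thresholding $\hat\tau$ attains the upper bound.*

Theorem 1 also gives intervals. Suppose that for every $J\supseteq J_0$ with $|J\setminus J_0|\le m$, the odds in each arm are within a factor $\Gamma$ of a member of $\mathcal V(z,L,J)$. Multiplying that member by $2\Gamma/(\Gamma^2+1)$ shows that $h(z,L,J)\le(\Gamma^2-1)/(\Gamma^2+1)$. Hence
$$\hat\tau\pm\Big(\frac{\Gamma^2-1}{\Gamma^2+1}+\eta\Big)$$
covers $\tau$ with probability at least $1-\eta$. Here $\Gamma$ need only bound the hidden part of selection.

### 4.6 Extension: visible outcome regressions

The estimator also succeeds under arbitrary selection with overlap, provided the outcome regression is visible.

**Corollary 2.** *For the rule and the set $J$ of Theorem 1, with probability at least $1-\eta$, both arms satisfy*
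$$|\hat\theta_t-\mathbb EY(t)|\le\eta+\min\Big\{h_t(z,L,J),\ \sqrt{\mathbb E[1/e_t]\,(\gamma_t(z,L,J)+\eta)}\Big\}.$$

### 4.7 Practical considerations

**Sampling error.** For data with finite support, the empirical law is eventually within $\delta$ of the truth. More generally, the estimator uses $\hat P$ only through regressions on recorded covariates, and it tolerates small $L^1$ errors in them. We claim no useful sample size. Without further assumptions, none exists even when every confounder is recorded [22].

**Selection of $\rho$.** The recording rate is an assumption about the study. If it is only known to lie in a range, the union of the corresponding intervals retains coverage. A bound on hidden selection must also come from outside the data.

## 5 Examples

Take one law of $(X,T)$ for each $N$, with $c\le e_1\le1-c$ for a fixed $c>0$. For a multilinear polynomial $\varphi$, let $\partial_B\varphi$ denote its mixed partial derivative in the coordinates $B$.

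**Proposition 3.**

(a) *(Arbitrary dependence.) Let $X\in[-1,1]^N$ have any law, and let $e_1=\Phi(\varphi_1(X),\dots,\varphi_r(X))$. Here $\Phi:\mathbb R^r\to[c,1-c]$ is 1-Lipschitz, and the $\varphi_i$ are multilinear polynomials of degree at most $d$ with*
$$\sup_{x\in[-1,1]^N}\sum_{B\ne\emptyset}(\partial_B\varphi_i(x))^2\le C,\qquad\max_{B\neq\emptyset}\mathbb E|\partial_B\varphi_i(X)|\to0 .$$
*If $r,d,C$ are fixed, then $\rho_c=0$.*

(b) *(Independent covariates.) Let $e_1^{>d}$ be the sum of the Hoeffding components of $e_1$ of order greater than $d$. If*
$$\lim_{d\to\infty}\limsup_{N\to\infty}\|e_1^{>d}\|=0\quad\text{and}\quad\max_j\|e_1-\mathbb E[e_1\mid X_{-j}]\|\to0,$$
*then $\rho_c=0$. Otherwise $\rho_c=1$.*

(c) *(Intermediate thresholds.) For every $\rho_0\in(0,1)$ there is a sequence with $\rho_c=\rho_0$ and $h(\rho_0)=0$, but $\mathcal R(\rho_0)>0$.*

Part (a) allows an unknown link and polynomial interactions. It includes the example of Section 1, where the effect can thus be recovered from any fixed fraction of the confounders. The first condition in (b) is noise stability [23]. Part (c) shows that the left limit in Theorem 3 is needed.

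## 6 Conclusion

A random sample of the confounders corrects for the part of selection that is an average of bounded functions of such samples. The distance to these averages determines the remaining error up to a factor of two, at all but countably many recording rates. Identification at the critical rate and practical estimators for structured subclasses remain open.

## Appendix A. The ideal estimator

**Proof of Proposition 1.** Write $M=M_J$ and $\|r\|_M^2=\langle r,Mr\rangle$. Since $M$ is an average of orthogonal projections, $\|Mr\|\le\|r\|_M$. For $v\in\mathcal V(z,L,J)$ and $r\in L^2$,
$$|\langle v,r\rangle|=\big|\mathbb E_{S,R}\langle g_S,\Pi_{(S\cup R)\setminus J}\,r\rangle\big|\le L\|r\|_M . \tag{5}$$

Let $\ell(f)=\mathbb E\big[T_t\int_f^Y(Y-[y])\,dy\big]$. Then $\ell\ge0$ and $\ell(0)\le1/2$. The derivative of the integral with respect to $f$ is $-(Y-[f])$, which is 1-Lipschitz. Therefore
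$$\ell(f_{l+1})\le\ell(f_l)-\|r_l\|_M^2+\tfrac12\|Mr_l\|^2\le\ell(f_l)-\tfrac12\|r_l\|_M^2,$$
and so $\sum_l\|r_l\|_M^2\le1$.

Each $f_l$ is a function of $X$. By unconfoundedness given $X$,
$$\mathbb EY(t)-\theta_t(J)=\mathbb E[e_{1-t}(\mu_t-\bar\mu)]=\mathbb E[(e_{1-t}-ve_t)(\mu_t-\bar\mu)]+\frac1k\sum_{l<k}\langle v,r_l\rangle . \tag{6}$$
Now $|\mu_t-\bar\mu|\le1$, (5) and Cauchy–Schwarz give (2).

For (3), put $c_l=\sum_{i<l}r_i$, so that $f_l=Mc_l$. By (5),
$$\sum_{l<k}\langle r_l,v-f_l\rangle=\langle c_k,v\rangle-\tfrac12\|c_k\|_M^2+\tfrac12\sum_{l<k}\|r_l\|_M^2\le\frac{L^2+1}2\le L^2 .$$
Since $(\mu_t-[f])^2\le(\mu_t-[f])(\mu_t-f)$, we also have
$$\mathbb E[e_t(\mu_t-[f_l])^2]\le\mathbb E[e_t|\mu_t-v|]+\langle r_l,v-f_l\rangle .$$
Averaging over $l$ and using Jensen's inequality gives $\mathbb E[e_t(\mu_t-\bar\mu)^2]\le\gamma_t+L^2/k$. Apply Cauchy–Schwarz to the middle expression in (6). ∎

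## Appendix B. Recovery from one recorded set

For $S\sim\mathrm{Bern}(z)$, let $S^\lambda$ keep the membership of each index with probability $\lambda$ and otherwise redraw it with inclusion probability $z$.

**Lemma 1.** *For $s,\varepsilon\in(0,1)$ there are finitely many $\lambda_l\in(1-s,1)$ and real numbers $a_l$ with the following property. For all $N$ and $z$, and every map $\varphi$ from subsets of $[N]$ to a Hilbert space,*
$$\mathbb E\Big\|\sum_la_l\,\mathbb E[\varphi(S^{\lambda_l})\mid S]-\mathbb E\varphi(S)\Big\|^2\le\varepsilon^2\,\mathbb E\|\varphi(S)\|^2 .$$

*Proof.* The sequences $(\lambda^d)_{d\ge0}$ with $\lambda\in(1-s,1)$ span a dense subspace of $c_0$. Indeed, an $\ell^1$ sequence that annihilates them defines a power series vanishing on an interval, so it is zero. We can therefore arrange that $|\sum_la_l\lambda_l^d-\mathbb I(d=0)|\le\varepsilon$ for all $d\geq 0$.

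Write $\varphi=\sum_d\varphi_d$ for the orthogonal decomposition by degree in the variables $\mathbb I(j\in S)-z$. Then $\varphi_0=\mathbb E\varphi$ and $\mathbb E[\varphi(S^\lambda)\mid S]=\sum_d\lambda^d\varphi_d(S)$. The claim follows by orthogonality. ∎

**Lemma 2.** *Fix $0<z<\rho'<1$, $k\geq1$ and $\varepsilon>0$. There are $s>0$, $C\ge1$, a sequence $\omega(n)\to0$, and a formula that computes $G(B)\in[-C,C]$ from the law of $(X_B,T,Y)$. None of them depends on $N$ or the population. With $O'\sim\mathrm{Bern}(\rho')$, they satisfy:*

1. *$|\mathbb E\,G(O'\setminus J)-\theta_t(J)|\le\varepsilon$ for every $J$.*
2. *$\frac1n\sum_{l=1}^n|G(B_l)-G(B_{l-1})|\le\omega(n)$ for every chain $B_0\supseteq\dots\supseteq B_n$.*
3. *$\sum_j\mathbb E|\partial_jG(O')|\le C$.*
4. *Changing the law by $\delta$ in total variation changes $G(B)$ by at most $C\delta$.*

*Proof.* **Step 1: expansion.** A *tree* is an expression built from $1$, $T_t$ and $Y$ by taking products and applying operators. Each occurrence of an operator has its own *slot*. Let $H$ be the expectation of the expression, which is multilinear in the operators. When the slots hold $\Pi_{S_1},\dots,\Pi_{S_q}$, we write $H(S_1,\dots,S_q)$. In that case all subexpressions take values in $[0,1]$.

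In (1) we have $|f_l|\le k$, and $M_J$ is a contraction in the supremum norm. Replace $[\,\cdot\,]$ by a polynomial within $\varepsilon'$ of it on $[-k-1,k+1]$. For small $\varepsilon'$, the uniform errors in $f_l$ satisfy $d_{l+1}\le2d_l+\varepsilon'$. Hence $\theta_t(J)$ is within $\varepsilon/2$ of a fixed finite linear combination of terms $H(M_J,\dots,M_J)$. This combination does not depend on $s$ or $J$.

Let $q^*\ge1$ bound the number of slots in these trees, and set $s=\min\{1/4,(\rho'-z)/(2q^*)\}$. By linearity, it suffices to treat one tree with $q\le q^*$ slots to arbitrary accuracy.

**Step 2: reusing one subset.** Number the slots so that those inside the argument of slot $i$ precede it. Draw one $S\sim\mathrm{Bern}(z)$. For slot $i$, take coefficients from Lemma 1 with accuracy $\varepsilon_i$, and put
$$A_i=\sum_la_{il}\,\mathbb E\big[\Pi_{(S^{\lambda_{il}}\cup R)\setminus J}\,\big|\,S\big],\qquad b_i=\max\Big\{1,\sum_l|a_{il}|\Big\}.$$
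The operator $A_i$ has norm at most $b_i$ on both $L^2$ and $L^\infty$.

Starting from $H(A_1,\dots,A_q)$, replace $A_1,A_2,\dots$ by $M_J$ in turn. When slot $i$ is replaced, its argument $\phi$ involves only $M_J$. It therefore does not depend on $S$, and $\|\phi\|\le1$. Lemma 1, applied to $S\mapsto\mathbb E_R\Pi_{(S\cup R)\setminus J}\phi$, gives $\mathbb E_S\|(A_i-M_J)\phi\|\le\varepsilon_i$. Thus
$$\mathbb E_S\big|H(A_1,\dots,A_q)-H(M_J,\dots,M_J)\big|\le\sum_i\varepsilon_i\prod_{i'>i}b_{i'} .$$
Choosing $\varepsilon_q,\varepsilon_{q-1},\dots,\varepsilon_1$ in that order makes the right side as small as desired.

By multilinearity, $\mathbb E_SH(A_1,\dots,A_q)$ is a fixed finite combination of terms
$$\mathbb E\,H(S_1\setminus J,\dots,S_q\setminus J),\qquad S_i=S^{\lambda_i}\cup R_i . \tag{7}$$
Here $\lambda_i>1-s$, the $S_i$ are independent given $S$, and each $R_i$ has its own rate $u_i$. It again suffices to treat one term.

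Call $(\mathbb I(j\in S_i))_{i\le q}$ the *pattern* of $j$. Given $(u_i)$, the patterns are i.i.d. across $j$, and each is nonzero with probability at most $z+2qs\le\rho'$. Define sets $\tilde S_1,\dots,\tilde S_q$ by dividing the probability of each nonzero pattern by $\rho'$ and giving the remaining mass to the zero pattern. Put
$$G(B)=\mathbb E\,H(\tilde S_1\cap B,\dots,\tilde S_q\cap B).$$
This depends only on the law of $(X_B,T,Y)$. The sets $\tilde S_i\cap O'$ have the joint law of the $S_i$, so $\mathbb E\,G(O'\setminus J)$ equals (7). This proves property 1.

**Step 3: chains.** Fix the $\tilde S_i$ and a chain $(B_l)$. We claim that for every subexpression and every $\xi>0$, the range $\{0,\dots,n\}$ splits into at most $K(\xi)$ intervals, on each of which the subexpression has $L^2$ diameter at most $\xi$. Here $K$ depends only on the tree.

The claim is trivial for leaves. For a product, take a common refinement of the two partitions, and note that the diameters add. For an operator, consider an interval on which its argument has diameter at most $\xi$, and fix one value $\phi$ of the argument there. The numbers $\|\Pi_{\tilde S_i\cap B_l}\phi\|^2$ are nonincreasing in $l$ and lie in $[0,1]$. Their difference at two indices is the squared distance between the two projections. So at most $1+\xi^{-2}$ subintervals suffice for diameter $3\xi$. The claim follows by induction.

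The average absolute increment of $H$ along the chain is therefore at most $\inf_\xi\{\xi+K(\xi)/n\}$, which tends to zero. Averaging over the $\tilde S_i$ proves property 2.

**Step 4: influences.** Fix a slot $i$. By self-adjointness of the projections, $H=\langle\phi,\Pi_{S_i}\phi'\rangle$ for $[0,1]$-valued functions $\phi,\phi'$ that depend only on the other sets. Let
$$V(B)=\tfrac12\big(\|\Pi_B\phi\|^2+\|\Pi_B\phi'\|^2\big),$$
which is nondecreasing in $B$ and lies in $[0,1]$. Let $\Delta_{ij}$ be the change in $H$ when $j$ is added to $S_i$. Since $\Pi_{S_i\cup\{j\}}-\Pi_{S_i}$ is an orthogonal projection,
$$|\Delta_{ij}|\le V(S_i\cup\{j\})-V(S_i).$$
Condition on everything except $R_i$. Differentiating the product law of $R_i$ and using monotonicity gives
$$\frac{d}{du_i}\mathbb E\,V(S_i)\ge\sum_j\mathbb E\big[V(S_i\cup\{j\})-V(S_i)\big].$$
Averaging over $u_i\in[s/2,s]$ yields $\sum_j\mathbb E|\Delta_{ij}|\le2/s$.

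Given $(u_i)$, every pattern has probability at least $c_*=(1-z)(s/2)^q$, as one sees by conditioning on $j\notin S$. Any pattern is reached from zero by adding $j$ to one set at a time. Bounding these changes by the sum over all patterns and slots gives $\mathbb E|\partial_jG(O')|\le c_*^{-1}\sum_i\mathbb E|\Delta_{ij}|$. This proves property 3.

**Step 5: stability.** Let $\phi$ take values in $[0,1]$. Let $g$ and $\hat g$ be $[0,1]$-valued versions of its regression on $X_S$ under laws $P$ and $\hat P$ at distance $\delta$. With $\sigma=\operatorname{sign}(g-\hat g)$,
$$\mathbb E_P|g-\hat g|=\mathbb E_P[\sigma(\phi-\hat g)]-\mathbb E_{\hat P}[\sigma(\phi-\hat g)]\le2\delta .$$
These $L^1(P)$ errors add through the tree, so $H$ changes by at most $(2q+1)\delta$. ∎

**Lemma 3.** *Fix $0<\rho'<\rho<1$, $C\geq1$, a sequence $\omega(n)\to0$, and $\eta>0$. There are $n$, thresholds $\alpha_i$, an integer $m$ and $\delta'>0$ with the following property. Let $|G|\le C$ satisfy properties 2 and 3 of Lemma 2, and let $O\sim\mathrm{Bern}(\rho)$. Then there are nonrandom sets $J_1\subseteq\dots\subseteq J_{n+1}$ of size at most $m$ such that*
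$$\mathbb E\Big|\hat\theta-\frac1n\sum_{i=1}^n\mathbb E\,G(O'\setminus J_{i+1})\Big|\le\eta$$
*whenever $\hat\theta$ is computed by (4) from values within $\delta'$ of $G(B)$ for all $B\subseteq O$.*

*Proof.* Throughout, $\bar G$ and $I_j$ denote the exact quantities, and $O'$ is the thinning of $O$.

**Step 1: hypercontractivity.** There is $p\in(1,2)$, depending only on $(\rho',\rho)$, such that
$$\big\|\mathbb E[\varphi(O')\mid O]\big\|_2\le\|\varphi(O')\|_p\quad\text{for all real }\varphi. \tag{8}$$
Such inequalities tensorize by Minkowski's inequality, so take $N=1$. We may assume that $\varphi\ge0$ has mean one and variance $\sigma^2$. Then $\varphi\le\beta:=1/\min\{\rho',1-\rho'\}$.

The squared left side of (8) is $1+\varrho^2\sigma^2$, where $\varrho<1$ is the correlation between membership in $O$ and in $O'$. Taylor's theorem gives $\mathbb E\varphi^p\ge1+\frac12p(p-1)\beta^{p-2}\sigma^2$. By Bernoulli's inequality, $\|\varphi\|_p^2\ge1+(p-1)\beta^{p-2}\sigma^2$. So any $p$ close enough to 2 works.

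Apply (8) to $|\partial_jG|\le2C$. By property 3, $\sum_j\|I_j(O)\|_2^p\le C':=2C^2$. Hence $J(\kappa)=\{j:\|I_j(O)\|_2>\kappa\}$ satisfies
$$|J(\kappa)|\le C'\kappa^{-p},\qquad\sum_{j\notin J(\kappa)}\mathbb E\,I_j(O)^2\le C'\kappa^{2-p}. \tag{9}$$

**Step 2: deleting a few indices.** Put $b=\rho/(\rho-\rho')$. The thinning of $O\setminus J$ has the law of $O'$ conditioned to miss $J$. Given $O$, that event has probability at least $b^{-|J|}$. Therefore
$$|\partial_j\bar G(O\setminus J)|\le b^{|J|}I_j(O). \tag{10}$$
Also, $\bar G$ inherits property 2, because all sets in a chain can be thinned with the same coins.

**Step 3: thresholds.** Fix $n$ and a small $\varepsilon>0$. Starting from $\alpha_1=1$ and $m_0=0$, choose $\alpha_1>\kappa_1>\alpha_2>\kappa_2>\cdots$ successively. With $m_i=C'\kappa_i^{-p}$, require
$$\frac{4C'\kappa_i^{2-p}}{\alpha_i^2}\le\frac\varepsilon n,\qquad b^{2m_{i-1}}C'\kappa_i^{2-p}\le\varepsilon^2,\qquad2m_ib^{m_i}\alpha_{i+1}\le\varepsilon . \tag{11}$$
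Set $J_i=J(\kappa_i)$, $m=\lceil m_{n+1}\rceil$ and $\delta'=\min\{\varepsilon,\alpha_{n+1}/4\}$. Define $\hat J_{n+1}$ as in (4). The computed influences differ from the exact ones by at most $\alpha_{n+1}/2$.

**Step 4: replacing the selected sets by nonrandom ones.** By Markov's inequality, (9) and (11), with probability at least $1-\varepsilon$ we have $\hat J_i\subseteq J_i$ for all $i\le n$. Put $K_i=J_i\cap\hat J_{i+1}$. On that event,
$$\hat J_1\subseteq K_1\subseteq\hat J_2\subseteq\dots\subseteq K_n\subseteq\hat J_{n+1},$$
so property 2 gives
$$\frac1n\sum_{i\le n}|\bar G(O\setminus\hat J_i)-\bar G(O\setminus K_i)|\le2\omega(2n).$$
Every $j\in(O\cap J_i)\setminus K_i$ has $I_j(O)\le2\alpha_{i+1}$. Deleting these indices one at a time, (10) and (11) give
$$|\bar G(O\setminus K_i)-F_i|\le\varepsilon,\qquad\text{where }F_i=\bar G(O\setminus J_i).$$

**Step 5: concentration.** Let $\tilde F_i=\mathbb E[F_i\mid O\cap J_{i+1}]$. By the Efron–Stein inequality and (9)–(11),
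$$\mathbb E(F_i-\tilde F_i)^2\le b^{2m_i}\sum_{j\notin J_{i+1}}\mathbb E\,I_j(O)^2\le\varepsilon^2 .$$
Since $F_{i+1}$ is independent of $O\cap J_{i+1}$,
$$\mathbb E|\tilde F_i-\mathbb EF_{i+1}|\le\mathbb E|F_i-F_{i+1}| .$$
By property 2, the average of the right side over $i\le n$ is at most $\omega(n)$. Finally, $\mathbb EF_{i+1}=\mathbb E\,G(O'\setminus J_{i+1})$.

The total expected error is thus at most $(3+2C)\varepsilon+2\omega(2n)+\omega(n)$. Take $n$ large and $\varepsilon$ small. ∎

**Proof of Proposition 2.** Lemmas 2 and 3 do not use unconfoundedness, so they apply to the covariates outside $J_0$. Apply each with accuracy $\eta/2$ and $\rho'=(z+\rho)/2$. Take $\delta=\delta'/C$, $J=J_0\cup J_{n+1}$, and $\bar\theta_t=\frac1n\sum_{i\le n}\theta_t(J_0\cup J_{i+1})$. ∎

## Appendix C. Optimality and policy learning

**Proof of Theorem 1 and Corollary 2.** Choose $k$ with $L/\sqrt k\le\eta/4$. Apply Proposition 2 to each arm with accuracy $\eta^2/8$, and let $J$ be the union of the two resulting sets. By Markov's inequality, with probability at least $1-\eta$ both arms satisfy $|\hat\theta_t-\bar\theta_t|\le\eta/4$. Now use (2), (3), and the monotonicity of $h_t$ and $\gamma_t$ in $J$. Clipping to $[0,1]$ cannot increase the error. ∎

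**Proof of Theorem 2.** Write $h_t=h_t(\rho,L,J_0)$ and $\mathcal V=\mathcal V(\rho,L,J_0)$. The functions $a(X)$ with $|a|\le1$ form a weak-* compact convex set, and $\mathcal V$ is convex. By the minimax theorem,
$$h_t=\inf_{v\in\mathcal V}\max_{|a|\le1}\mathbb E[a(e_{1-t}-ve_t)]=\max_{|a|\le1}\Big\{\mathbb E[ae_{1-t}]-L\,\mathbb E_O\|\Pi_O(ae_t)\|_1\Big\}.$$
Let $a_t$ be a maximizer, and put $\beta_t=\mathbb E_O\|\Pi_O(a_te_t)\|_1$. Since $h_t\ge0$, we have $\beta_t\le1/L$. Since $|\mathbb E[a_te_t]|\le\beta_t$, we have $\mathbb Ea_t\ge h_t+(L-1)\beta_t\ge h_t$.

Take Bernoulli potential outcomes, independent of $T$ given $X$, with means
$$\mu_1^\pm=(1\pm a_1)/2,\qquad\mu_0^\pm=(1\mp a_0)/2 .$$
Then $\tau^\pm=\pm(\mathbb Ea_0+\mathbb Ea_1)/2$. Let $\hat P$ be the recorded law when both means equal $1/2$. Its distance from either recorded law is $\frac12\sum_t\|\Pi_O(a_te_t)\|_1$, whose expectation is at most $1/L$. Markov's inequality completes the proof. ∎

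**Proof of Theorem 3 and Corollary 1.** Theorem 1 bounds the expected error by $h(z,L,J)+3\eta$. Take the suprema and limits, then let $\eta\downarrow0$, $L\to\infty$ and $z\uparrow\rho$. This proves the upper bound. It also bounds the regret of thresholding, which is at most $|\hat\tau-\tau|$.

By Theorem 2, every rule has expected error at least $\frac12h(\rho,L,J_0)(1-1/(\delta L))$ under one of two populations. Their effects have opposite signs, so every decision rule has expected regret at least half of this under one of them. Take the suprema and limits, and let $L\to\infty$ with $\delta$ fixed. This proves the lower bounds.

It remains to show that the constants are optimal. Let $X_1=\dots=X_{N-1}=Z$ and $X_N=U$, for independent fair bits $Z$ and $U$. For $b\in\{0,1\}$ and small $\varepsilon>0$, let $Q_b$ have $e_1=2\varepsilon(1-U)$ when $Z=b$, and $e_1=\varepsilon$ otherwise. Bounded functions of $Z$ are visible for large $N$, and a quarter of the population is never treated. So $1/4\le h(z)\le1/4+\varepsilon$ for all $z$.

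For the family $\{Q_0,Q_1\}$, withhold $U$ and set $Y(0)=0$. Set $Y(1)=1-Z$ on the never-treated quarter and $Y(1)=Z$ elsewhere. The recorded laws coincide, and the effects are $3/4$ and $1/4$. Hence $\mathcal R(\rho)\ge1/4$.

For the family $\{Q_0\}$, the law of $(Z,T,Y)$ confines $\mathbb EY(1)$ to an interval of length $1/4$ and $\mathbb EY(0)$ to one of length $\varepsilon$. The endpoints are continuous in that law. Hence $\mathcal R(\rho)\le1/8+\varepsilon/2$. Let $\varepsilon\downarrow0$ in both cases. ∎

## Appendix D. Examples

**Lemma 4.** *Fix $0<z<z'<1$ and $L,K,r,\eta>0$. There is $L'$ with the following property. If $v_1,\dots,v_r\in\mathcal V(z,L,J)$ and $\Phi$ is $K$-Lipschitz with $|\Phi|\le K$, then $\Phi(v_1,\dots,v_r)$ is uniformly within $\eta$ of a member of $\mathcal V(z',L',J)$.*

*Proof.* Approximate $\Phi$ on $[-L,L]^r$ by a Bernstein polynomial. Its degree and coefficients are bounded in terms of $(L,K,r,\eta)$. It therefore suffices to treat a product of $q$ visible functions $\mathbb E_Sg^i_S$.

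Fix $x$ and put $s=(z'-z)/q$. Apply Lemma 1 to each scalar function $S\mapsto g^i_S(x_{S\setminus J})$, and telescope as in Step 2 of Lemma 2. Uniformly in $x$, the product is then close to a fixed linear combination of terms $\mathbb E\prod_ig^i_{S_i}(x_{S_i\setminus J})$, where $S_i=S^{\lambda_i}$. The union of the $S_i$ has rate at most $z'$, so it can be coupled inside a set $S'\sim\mathrm{Bern}(z')$. Conditioning on $S'$ gives the required representation. ∎

Say that $e_1$ is *$z$-visible* if the limit defining $h(z)$ vanishes when $h(z,L,J)$ is replaced by $\inf_{v\in\mathcal V(z,L,J)}\mathbb E|e_1-v|$. Under overlap, $e_1$ and the two odds are bounded Lipschitz functions of one another. By Lemma 4, $\rho_c$ is thus the infimum of the rates at which $e_1$ is visible. The lemma also lets us clip the approximants, so $L^1$ may be replaced by $L^2$ without changing this infimum.

**Proof of Proposition 3(a).** Let $x^\circ$ be $x$ with the coordinates in $J$ set to zero. By Taylor expansion,
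$$\mathbb E|\varphi_i(X^\circ)-\varphi_i(X)|\le2^{|J|}\max_{B\ne\emptyset}\mathbb E|\partial_B\varphi_i(X)|\to0$$
for bounded $|J|$. So it suffices to approximate $\Phi(\varphi(x^\circ))$, where $\varphi=(\varphi_1,\dots,\varphi_r)$.

Fix $z<1/3$. Let $\psi_S(x)$ be $\varphi$ evaluated at the vector $(x_j\mathbb I(j\in S\setminus J)/z)_j$. For $S\sim\mathrm{Bern}(z)$ its mean is $\varphi(x^\circ)$, and coordinate $i$ has variance at most
$$\sum_{B\ne\emptyset}z^{-|B|}(\partial_B\varphi_i(x^\circ))^2\le Cz^{-d}.$$
For an independent copy $S_0$ of $S$,
$$\varphi(x^\circ)=\psi_{S_0}(x)+\mathbb E_S[\psi_S(x)-\psi_{S_0}(x)].$$
Truncating each coordinate of the bracket at $\pm L$ changes the right side by $O(1/L)$ on average over $S_0$, uniformly in $x$.

For a fixed value $y$ of $\psi_{S_0}(x)$, the truncated mean has coordinates in $\mathcal V(z,L,J)$. Apply Lemma 4 to $\Phi(y+\cdot)$ with $z'=2z$. Its construction is measurable in $y$, and $L'$ does not depend on $y$. Substitute $y=\psi_{S_0}(x)$ and average over $S_0$. The result is an approximant in $\mathcal V(3z,L',J)$. Since $z$ was arbitrary, $\rho_c=0$. ∎

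**Proof of Proposition 3(b).** Let $e_1=\sum_Be^B$ be the Hoeffding decomposition, and suppose both conditions hold. Take
$$g_S=\sum_{B\subseteq S\setminus J,\ |B|\le d}z^{-|B|}e^B .$$
Then $\mathbb E_S\|g_S\|^2\le z^{-d}$ and
$$\|e_1-\mathbb E_Sg_S\|^2\le\|e_1^{>d}\|^2+\sum_{j\in J}\|e_1-\mathbb E[e_1\mid X_{-j}]\|^2 .$$
Truncating $g_S$ at $\pm L$ changes its mean by at most $z^{-d}/L$ in $L^1$. Hence $e_1$ is visible at every rate.

Conversely, if $\rho_c<1$, then $e_1$ is visible in $L^2$ at some $z<1$. Members of $\mathcal V(z,L,\{j\})$ do not depend on $X_j$, which gives the second condition. Every $v\in\mathcal V(z,L,\emptyset)$ satisfies
$$\|v^{>d}\|^2=\mathbb E_S\langle g_S,\Pi_Sv^{>d}\rangle\le Lz^{d/2}\|v^{>d}\|,$$
which gives the first. ∎

**Proof of Proposition 3(c).** We use Shamir's secret-sharing scheme [24]. Let $U$ be a fair bit and $d=\lfloor\rho_0N\rfloor$. Over a prime field with more than $N$ elements, draw a uniform polynomial of degree at most $d$ with constant term $U$. Let $X_j$ be its value at $j$. Any $d$ covariates are jointly independent of $U$, and any $d+1$ determine $U$. Set $e_1=1/4+U/2$.

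For $z\ge\rho_0$ and bounded $|J|$, the event $|S\setminus J|>d$ has limiting probability at least $1/2$. Let $g_S$ be the odds times the indicator of this event, divided by its probability. This shows that $h(z)=0$.

For $z<\rho_0$ the event has vanishing probability. Then $\mathbb E[v\mid U]$ is asymptotically constant, uniformly over $v\in\mathcal V(z,L,J)$, while the odds are not. Jensen's inequality gives $h(z)>0$, so $\rho_c=\rho_0$.

At $\rho=\rho_0$, we have $|O|\le d$ with limiting probability $1/2$. Take $Y(0)=0$ and Bernoulli $Y(1)$ with means $(1\pm a(U))/2$, where $a(0)=1$ and $a(1)=-1/3$. Since $\mathbb E[e_1a]=0$, the two recorded laws coincide whenever $|O|\le d$. The effects differ by $1/3$, so $\mathcal R(\rho_0)\ge1/12$. ∎
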